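# Reusing Past Samples Changes What PPO Optimizes: A Threshold at Two Samples per Parameter for Gaussian Scores and Small Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal Policy Optimization (PPO) benefits in practice from replaying a window of recent batches. The gain appears mostly in final performance, and spending the same extra updates on the latest batch often ruins the policy instead. We derive both effects in a tractable regime: the clipping range is small, and each surrogate is maximized exactly under a quadratic penalty. We consider PPO and its balance-heuristic reuse variant.

First, for smooth policies in finite-horizon environments, a window of $\omega$ batches has the same limiting dynamics as one fresh batch $\omega$ times larger, up to a change of speed. Second, suppose that the policy score is a scalar multiple of an isotropic Gaussian vector with a bounded shift, and that the buffer size $n$ grows in proportion to the number of parameters $d$. We compute the limiting mean update for bounded advantages, with no structural assumption on rewards or dynamics. PPO ascends along a policy gradient in which each advantage is replaced by an explicit saturating function of it. As the penalty vanishes, only the sign survives if $n/d<2$, while magnitudes keep their influence if $n/d>2$. The distortion is $\widetilde O(\sqrt{d/n})$.

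Third, this threshold is sharp for final performance. For every $\delta\in(0,1]$, there is a task on which weakly penalized training approaches the worst return if $n/d<2$ and the best return if $n/d\ge 2+\delta$.

## 1 Introduction

*Policy optimization* is the standard approach to continuous control, and PPO [1] is its most widely used instance. PPO collects a batch, makes several passes over a *clipped surrogate* built from it, and then discards it. Since interaction is expensive, it is natural to keep a *window* of recent batches and correct for their age by importance weighting.

Queeney et al. [2] extend policy improvement bounds to such windows. Montenegro et al. [3] prove that reuse accelerates unclipped policy gradients when trajectory-level weights have bounded variance. Our starting point is the controlled study of Montenegro et al. [4]. They add a window to PPO, with either uniform weights or the *balance heuristic* (BH) [5], and report two findings. Reuse improves final performance more reliably than convergence speed. Moreover, PPO often collapses when given the same number of updates without the window. Their bounds do not account for either finding, because they concern population quantities, in which the window appears only through penalty terms.

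Recent theory covers PPO's inner updates [6], learned critics [7] and general policy classes [8]. These works bound the errors caused by clipping and finite batches. They do not identify what PPO converges to when such errors are not small. That is the relevant question when the buffer is comparable in size to the parameter vector, since the optimizer can then move many importance weights individually.

Our analysis builds on several known ideas. The clipped surrogate is a weighted hinge loss [9]. A linear classifier can separate about two random points per parameter [10, 11]. Gaussian comparison inequalities [12] give exact asymptotics for such classifiers [13, 14] when the labels depend on a few projections of the data, and related universality results cover random labels [15]. An advantage can depend on the score in an arbitrary way, so we need to remove these restrictions on the labels. The use of an averaged reference policy also appears in [16].

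**Original Contribution.** We analyze the BH variant of [4], which is PPO when $\omega=1$. We replace its finite number of epochs by exact maximization under a quadratic penalty, and we take the clipping range to be small.

- **A Window Acts as a Larger Batch.** For smooth policies, the limiting dynamics depend on the window only through the buffer size and a change of speed (Section 3.1).
- **The Exact Mean Update.** For Gaussian-type scores and proportional $n$ and $d$, we compute the mean update uniformly over rewards, dynamics and bounded advantage estimators (Section 3.2).
- **The Effective Advantage.** In the same setting, we identify the distorted gradient whose zeros are the rest points of the limiting update. For vanishing penalty, it has a phase transition at $n=2d$ (Section 3.3).
- **A Sharp Threshold for Final Performance.** On explicit tasks, crossing this threshold moves the outcome from the worst return to the best. This holds for the nonlinear surrogate and a small clipping range that need not shrink with $d$ (Section 4).

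All proofs are in Appendix A.

## 2 Preliminaries

**Notation.** We write $(u)_+=\max\{u,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. For random variables, $\|X\|_2=(\mathbb E X^2)^{1/2}$. The standard normal distribution function and density are $\Phi$ and $\varphi$. Unless stated otherwise, $Z$ is a standard normal variable independent of everything else.

**Episodes and Policies.** A policy $\pi_\theta$, with $\theta\in\mathbb R^d$, acts for $T$ steps in a Markov decision process. It generates an episode $\tau\sim P_\theta$ with expected undiscounted return $J(\theta)$. Step $t$ has a *score* $g_t=\nabla\log\pi_\theta(a_t|s_t)$ and an *advantage estimate* $A_t(\theta,\tau)$.

**Assumption 2.1.** The density $\pi_\theta(a|s)$ is positive and continuously differentiable in $\theta$. The estimate $A_t(\theta,\tau)$ lies in $[-1,1]$ and is continuous in $\theta$.

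Symbols without a time index refer to a uniformly random step of an episode. We set $G=\mathbb E[Ag]$. This equals $\nabla J(\theta)/T$ when $A_t$ is the return minus a state-dependent baseline.

**PPO with a Reuse Window.** Iteration $k$ collects $N$ episodes with $\pi_{\theta_k}$ and computes their advantages once, at $\theta_k$. The buffer holds the last $\omega$ batches, that is, $n=\omega NT$ samples. While $k<\omega$, read $k$ in place of $\omega$. The BH surrogate of [4] is

$$
\widehat L_k(\theta)=\frac1n\sum_{j=1}^n\min\{W_jA_j,\ \mathrm{clip}(W_j,1-\epsilon,1+\epsilon)A_j\},\qquad
W_j=\frac{\pi_\theta(a_j|s_j)}{\frac1\omega\sum_{i=0}^{\omega-1}\pi_{\theta_{k-i}}(a_j|s_j)} .
$$

Let $\bar\theta_k$ be the mean of the parameters in the window. Fix $\lambda>0$ and set $\rho=2/\sqrt\lambda$. We study any measurable selection

$$
\theta_{k+1}\in\operatorname*{arg\,max}_{\|\theta-\bar\theta_k\|\le\epsilon\rho}\ \widehat L_k(\theta)-\frac{\lambda}{2\epsilon}\|\theta-\bar\theta_k\|^2. \tag{1}
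$$

The penalty is our model of limited optimization effort. A large $\lambda$ stands for few epochs, and $\lambda\downarrow0$ for training to convergence.

**The Linearized Surrogate.** Let $h(a,u)=(|a|-au)_+$. With $\theta=\bar\theta_k+\epsilon w$, problem (1) is exactly the minimization over $\|w\|\le\rho$ of

$$
F^\epsilon_k(w)=\frac1n\sum_{j}h\Big(A_j,\frac{W_j-1}{\epsilon}\Big)+\frac\lambda2\|w\|^2 .
$$

Its idealized counterpart uses $n/T$ independent episodes from a single $P_\theta$:

$$
F(w)=\frac1n\sum_jh(A_j,\langle g_j,w\rangle)+\frac\lambda2\|w\|^2,\qquad \widehat w=\arg\min F,\qquad m_n(\theta)=\mathbb E\,\widehat w .
$$

Since $F(0)\le1$, we have $\|\widehat w\|\le\sqrt{2/\lambda}<\rho$. Thus the ball in (1) does not constrain $\widehat w$.

## 3 Sample Reuse with a Small Clipping Range

We first reduce training to the mean update $m_n$. We then compute $m_n$ in high dimension and describe where it vanishes.

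### 3.1 A Window Acts as a Larger Batch

**Theorem 3.1.** *Under Assumption 2.1, fix $d,N,\omega,\lambda,\theta_1$ and $t>0$. Then $m_n$ is continuous. As $\epsilon\to0$, the uniform distance on $[0,t]$ between the path $s\mapsto\theta_{1+\lfloor s/\epsilon\rfloor}$ and the set of solutions of*

$$
\dot\vartheta=\frac{2}{\omega+1}\,m_{\omega NT}(\vartheta),\qquad\vartheta(0)=\theta_1,
$$

*tends to zero in probability.*

This has three consequences. First, stale advantages and the mismatch between state distributions, which drive the bounds of [4], disappear in this limit. Second, the rest points are those of PPO with a fresh batch of $\omega N$ episodes. Third, per episode collected, the window is only $2\omega/(\omega+1)$ times as fast as that large-batch PPO. At a fixed batch size, its distinctive effect is to change the vector field.

### 3.2 The Mean Update in High Dimension

**Assumption 3.2.** Under $P_\theta$, the scores have the form $g_t=\sigma_tx_t$, where $\sigma_t$ is a scalar and $x_t=f_t+z_t$. For a constant $B\ge2$,

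$$
(z_1,\dots,z_T)\sim\mathcal N(0,I_{Td}),\qquad\|f_t\|\le B,\qquad\mathbb E\,e^{\sigma_t^2/B^2}\le2 .
$$

The variables $A_t,\sigma_t,f_t$ may depend on $(z_1,\dots,z_T)$ in any way.

Two families satisfy this assumption at every $\theta$.

- *Noisy observations.* The state of an arbitrary environment is seen through $x_t=f(s_t)+z_t$, with $f$ bounded and fresh Gaussian noise $z_t$. The policy is $\mathcal N(\langle\theta,x_t\rangle,1)$ or logistic, and $\sigma_t$ is the action minus its conditional mean.
- *Parameter-based exploration* [17]. A single action $a\sim\mathcal N(\theta,I_d)$ sets the weights of an arbitrary controller in an arbitrary environment. Here $T=1$, $\sigma=1$ and $f=0$.

Write $c=A\sigma$. For $\alpha>0$ and $v\in\mathbb R^d$, define

$$
\Lambda(v)=\min_{r,U}\Big\{\mathbb E\big(|A|-c(\langle x,v\rangle+rZ+U)\big)_++\frac\lambda2(\|v\|^2+r^2)\ :\ \|U\|_2\le\frac r{\sqrt\alpha}\Big\}. \tag{2}
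$$

Here $r$ is a number and $U$ is a random variable. The minimum is attained by weak compactness. The problem is jointly convex in $(v,r,U)$, so $\Lambda$ is $\lambda$-strongly convex. Let $v^\star$ be its minimizer.

**Theorem 3.3.** *Fix $B,T,\lambda,\alpha$, and let $d\to\infty$ with $n/d\to\alpha$. Then $\|m_n(\theta)-v^\star\|\to0$, uniformly over all episode laws that satisfy Assumption 3.2 and $|A_t|\le1$.*

In (2), the vector $v$ is the systematic part of the update. The variable $U$ is the change that the optimizer makes to a sample's weight by fitting that particular sample. Such fitting disturbs all the other samples, which produces the noise $rZ$. A larger buffer makes a given amount of fitting cost more noise.

The theorem requires no low-dimensional structure in the reward. The reason is that a few rounded scalars carry bounded information about a Gaussian vector. By a transport inequality, this information is visible only in a bounded number of directions. Along any fixed direction, $\widehat w$ is almost deterministic.

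### 3.3 The Effective Advantage

For $r>0$, let $Q=(1/|\sigma|-rZ)_+$. Consider the equations

$$
r^2=\alpha\,\mathbb E\big[\min\{\chi|c|,Q\}^2\big],\qquad
\mathbb P(0<Q<\chi|c|)=\frac1\alpha-\lambda\chi. \tag{3}
$$

Their solution defines the *effective advantage* and its gradient:

$$
\psi(a,\sigma)=\operatorname{sgn}(a)\,\mathbb E_Z\min\Big\{|a|,\frac{Q}{\chi|\sigma|}\Big\},\qquad G_\psi=\mathbb E[\psi(A,\sigma)\,g].
$$

**Theorem 3.4.** *Suppose Assumption 3.2 holds, $|A|\le1$, and $c\ne0$ almost surely. Then (3) has a unique solution $(r,\chi)\in(0,\infty)^2$, and $\nabla\Lambda(0)=-G_\psi$. In particular,*

$$
v^\star=0\iff G_\psi=0,\qquad\langle G_\psi,v^\star\rangle\ge\lambda\|v^\star\|^2 .
$$

*Moreover, the following hold with a constant $C$ that depends only on $B$.*

*(a) If $\alpha<2$, then as $\lambda\downarrow0$,*
$$\psi(a,\sigma)/\psi(a',\sigma)\to\operatorname{sgn}(aa')\qquad\text{for all nonzero }a,a',\sigma.$$

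*(b) For every $\lambda>0$, we have $\mathbb E[\partial_a\psi(A,\sigma)]>\frac12-\frac1\alpha$.*

*(c) For $\alpha\ge2$ and every $\lambda>0$, we have $\|G_\psi-G\|\le C\sqrt{\log\alpha/\alpha}$.*

*(d) For $\alpha\ge2$ and every $\lambda>0$,*
$$\|G\|>\frac{C\log\alpha}{\sqrt\alpha\;\mathbb E|c|}\quad\Longrightarrow\quad\langle G,v^\star\rangle>0 .$$

By (a), thorough optimization of a small buffer gives a slightly bad action the same weight as a disastrous one. By (b), this cannot happen above two samples per parameter, however weak the penalty. Parts (c) and (d) show that a larger window restores the ordinary policy gradient, uniformly in the optimization effort. The clipping range does not appear in (3), so shrinking it does not remove the distortion.

The loss of magnitudes below $2d$ is not specific to Gaussian scores. Wagner and Welzl [18] show that $n$ independent draws from any density on $\mathbb R^d$ lie in an open half-space through the origin with probability at least $\mathbb P(\mathrm{Bin}(n-1,\frac12)\le d-1)$. Whenever the vectors $\operatorname{sgn}(A_j)g_j$ lie in such a half-space, all hinge terms in $F$ can vanish together. The minimizers of their sum then depend only on the signs.

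## 4 When Reuse Decides the Final Performance

We now show that the constant 2 is the exact threshold for the outcome of training.

**The Task.** Fix $\delta\in(0,1]$ and let $\beta=\delta/50$. An episode consists of one action $a\sim\mathcal N(\theta,I_d)$, which is *good* if its first coordinate is positive. The reward is

$$
\beta\,\mathbb 1\{\text{good}\}+SM .
$$

Here $M$ is an independent uniform variable on $[\frac14,\frac12]$. The sign $S$ equals $+1$ with probability $\frac12-\beta^2$ for good actions and $\frac12$ otherwise. Hence

$$
J(\theta)=J^\star\,\Phi(\theta^{(1)}),\qquad J^\star=\beta-\tfrac34\beta^2 .
$$

The advantage is the reward minus the exact baseline $J(\theta)$. Good actions have a higher mean reward, but their advantage is positive slightly less often.

**Theorem 4.1.** *Fix $\delta,\omega,\alpha$ and $\lambda$, and run (1) on this task from $\theta_1=0$. Let $\epsilon\to0$ and $d\to\infty$ at any relative speed, with $\omega N/d\to\alpha$. For every $t>0$, the return $J(\theta_{\lceil t/\epsilon\rceil})$ converges in probability to a deterministic value $j(t)$.*

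*(a) If $\alpha<2$ and $\lambda\le\lambda_0(\alpha,\delta)$, for some $\lambda_0(\alpha,\delta)>0$, then $j(t)$ decreases to $\inf J=0$ as $t\to\infty$.*

*(b) If $\alpha\ge2+\delta$, then for every $\lambda>0$, $j(t)$ increases to $\sup J=J^\star$.*

*(c) If $\lambda\ge1/\alpha$, then for every $\alpha>0$, $j(t)$ increases to $J^\star$.*

**Main Takeaways.** The three cases parallel the three kinds of runs compared in [4]. Take, for example, a fresh batch of about $N=0.6d$ samples and $\delta=0.4$.

- PPO with light optimization learns the task, by (c).
- PPO with heavy optimization approaches the worst return, by (a). So do windows of two and three batches.
- A window of four or more batches learns the task under arbitrarily heavy optimization, by (b).

In every case, the baseline is exact, all policies in the window are close, and the amount of fresh data per iteration is the same.

## 5 Conclusion

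In the regime studied here, reuse changes what PPO optimizes. A small buffer lets the optimizer fit samples individually, and clipping then erases the size of their advantages. A window counters this effect, with a sharp threshold at two samples per parameter.

The results have several limits. The penalty stands in for a finite number of epochs, and the advantage estimator has no learning dynamics of its own. The exact formulas need isotropic Gaussian-type scores, so they do not give numerical predictions for the networks of [4]. Outside Section 4, the dynamics are obtained by sending $\epsilon$ to zero at fixed dimension. Finally, the uniformly weighted variant of [4] remains open, because its linearized update also depends on the previous steps.

## A Proofs

We use the following two published results. We also use the Efron–Stein inequality, symmetrization and contraction [20], and the bound $\mathbb E\|\mathbf Z\|^4\le C(n+d)^2$ for an $n\times d$ standard Gaussian matrix.

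**Lemma A.1 (Transport inequality [19]).** *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$. Every probability measure $\nu$ on $\mathbb R^p$ has a coupling $(X,X')$ with $\gamma$ such that $\mathbb E\|X-X'\|^2\le2\,\mathrm{KL}(\nu\|\gamma)$.*

**Lemma A.2 (Convex Gaussian min-max theorem [12]).** *Let $\mathbf Z\in\mathbb R^{n\times p}$, $\zeta\in\mathbb R^n$ and $\xi\in\mathbb R^p$ have independent standard normal entries. Let $w$ and $u$ range over compact convex sets, and let $\phi(w,u)$ be continuous and convex-concave. Define*

$$
\mathrm{P}=\min_w\max_u\ u^\top\mathbf Zw+\phi(w,u),\qquad
\mathrm{A}=\min_w\max_u\ \|w\|\langle\zeta,u\rangle+\|u\|\langle\xi,w\rangle+\phi(w,u).
$$

*Then $\mathbb P(|\mathrm P-b|>t)\le2\,\mathbb P(|\mathrm A-b|\ge t)$ for all $b\in\mathbb R$ and $t>0$.*

### A.1 Proof of Theorem 3.1

We follow the ODE method [21]. Let $w_k=(\theta_{k+1}-\bar\theta_k)/\epsilon$. Let $\mathcal F_k$ be the history before batch $k$ is collected, so that $\theta_k$ is $\mathcal F_k$-measurable.

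*Summing the Updates.* For $k\ge\omega$, the increments $\Delta_k=\theta_{k+1}-\theta_k$ satisfy

$$
\sum_{i=0}^{\omega-1}\Big(1-\frac i\omega\Big)\Delta_{k-i}=\epsilon w_k .
$$

The characteristic polynomial is proportional to $\sum_{i<\omega}(i+1)X^i$. By the Eneström–Kakeya theorem, its roots have modulus at most $1-1/\omega$. The recursion is therefore stable, and $\|w_k\|\le\rho$ gives $\|\Delta_k\|\le C\epsilon$ for all $k$.

Along each residue class modulo $\omega$, the vectors $w_k-\mathbb E[w_k|\mathcal F_{k-\omega+1}]$ are bounded martingale differences. Summing the recursion and applying Doob's inequality gives

$$
\frac{\omega+1}2(\theta_K-\theta_1)=\epsilon\sum_{k=\omega}^{K-1}\mathbb E[w_k|\mathcal F_{k-\omega+1}]+e_K,\qquad
\mathbb E\max_{K\le1+t/\epsilon}\|e_K\|\le C\sqrt\epsilon. \tag{4}
$$

These constants depend only on $\omega,\lambda,t$.

*Identifying the Conditional Mean.* All iterates and candidates up to time $t/\epsilon$ lie in a fixed compact set $\Theta$. By Scheffé's lemma, $\theta\mapsto P_\theta$ is uniformly continuous on $\Theta$ in total variation.

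Condition on $\mathcal F_{k-\omega+1}$ and put $\theta^\circ=\theta_{k-\omega+1}$. All parameters in the window are within $C\epsilon$ of $\theta^\circ$. Hence the buffer can be coupled, episode by episode, with $\omega N$ independent draws from $P_{\theta^\circ}$, so that they agree with probability $1-o(1)$.

Fix a tuple of episodes. Continuous differentiability gives

$$
(W_j-1)/\epsilon\to\langle g_j(\theta^\circ),w\rangle ,
$$

because the first-order term of the mixture is that of $\pi_{\bar\theta_k}$. The convergence is uniform over $\theta^\circ\in\Theta$, over window parameters within $C\epsilon$ of $\theta^\circ$, and over $\|w\|\le\rho$. The stored advantages converge to their values at $\theta^\circ$ with the same uniformity.

Thus the supremum $\eta_\epsilon$ of $|F_k^\epsilon-F|$ over these choices tends to zero for every tuple. The family $\{P_\theta\}_{\theta\in\Theta}$ is compact in total variation, so $\eta_\epsilon\to0$ in probability uniformly over it. When the coupling succeeds, strong convexity gives $\|w_k-\widehat w\|^2\le4\eta_\epsilon/\lambda$. Both vectors are bounded, so

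$$
\mathbb E[w_k|\mathcal F_{k-\omega+1}]=m_n(\theta^\circ)+o(1)
$$

uniformly. The same comparison between two nearby parameters shows that $m_n$ is continuous.

*Passing to the Limit.* The linearly interpolated paths are uniformly Lipschitz. By (4), they satisfy the integral form of the ODE up to an error that vanishes in probability. By the Arzelà–Ascoli theorem, any sequence of such paths with vanishing error has a subsequence that converges to a solution. ∎

### A.2 Proof of Theorem 3.3

In this subsection, $C$ depends only on $B,T,\lambda,\alpha$, and every $o(1)$ is uniform over the admissible laws. Let $\mathbf X$ be the matrix with rows $x_j$. Assumption 3.2 gives $\mathbb E\|\mathbf X\|^4\le Cn^2$.

**Lemma A.3.** *For every deterministic unit vector $e$, we have $\operatorname{Var}\langle e,\widehat w\rangle\le Cn^{-1/2}$.*

*Proof.* For $s\in[0,1]$, let $V_s=\min_w\{F(w)-s\langle e,w\rangle\}$. Its minimizer $w_s$ has norm at most $C$. Replacing one episode by an independent copy raises $V_s$ by at most

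$$
\frac1n\sum_{t=1}^T\big(1+|\sigma_t'\langle x_t',w_s\rangle|\big).
$$

The copy is independent of $w_s$, so this quantity has second moment at most $C/n^2$. The one-sided Efron–Stein inequality gives $\operatorname{Var}V_s\le C/n$. By strong convexity,

$$
0\le V_0-V_s-s\langle e,\widehat w\rangle\le s^2/(2\lambda).
$$

The standard deviation of $\langle e,\widehat w\rangle$ is therefore at most $C(s+1/(s\sqrt n))$. Take $s=n^{-1/4}$. ∎

For $\|v\|\le\rho$, comparison with $(r,U)=(0,0)$ bounds the optimal $r$ in (2) by a constant. Fix such a constant $\rho'\ge2\rho$.

**Lemma A.4.** *For every $\eta>0$, there is an integer $p_0$, independent of $d$ and of the law, with the following property. Every deterministic $v$ with $\|v\|\le\rho$ lies in a deterministic subspace $\mathcal E$ of dimension at most $p_0+1$ such that*

$$
H(v)=\min\{F(v+w):w\perp\mathcal E,\ \|w\|\le\rho'\}
$$

*satisfies $|\mathbb EH(v)-\Lambda(v)|\le C\eta+o(1)$.*

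*Proof.* Put $b_t=|A_t|-c_t\langle x_t,v\rangle$. For $w\perp v$,

$$
F(v+w)=\frac1n\sum_j(b_j-c_j\langle x_j,w\rangle)_++\frac\lambda2\|w\|^2+\frac\lambda2\|v\|^2. \tag{5}
$$

*Decoupling the Scores from the Labels.* The fourth moments of $b_t$ and $c_t$ are at most $C$. Truncate and round them to $\bar b_t$ and $\bar c_t$, with $L^2$ error at most $\eta$ and values in a fixed finite subset of $[-L,L]$. The label $Y=(\bar b_t,\bar c_t)_{t\le T}$ takes at most $K$ values. Neither $K$ nor $L$ depends on $d$ or on the law.

Given $Y=y$, the vector $z=(z_t)_{t\le T}$ has density at most $1/\mathbb P(Y=y)$ with respect to the standard Gaussian. Apply Lemma A.1 for each $y$ and average. This yields a standard Gaussian vector $z'$, *independent of $Y$*, with

$$
\mathbb E\|z-z'\|^2\le2\log K .
$$

Make this construction independently in each episode.

Let $\Sigma=\mathbb E[(x-z')(x-z')^\top]$, at a uniformly random step. Its trace is at most $\Gamma=2B^2+4\log K$. Choose $p_0\ge L^2\Gamma/\eta^2$, and let $\mathcal E$ be spanned by $v$ and the top $p_0$ eigenvectors of $\Sigma$. Then $w^\top\Sigma w\le\Gamma\|w\|^2/p_0$ for $w\perp\mathcal E$. Symmetrization and contraction, applied to each time step separately, give

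$$
\mathbb E\sup_{w\perp\mathcal E,\ \|w\|\le\rho'}\frac1n\sum_j|\bar c_j\langle x_j-z_j',w\rangle|
\le L\rho'\Big(\sqrt{\Gamma/p_0}+2\sqrt{T\Gamma/n}\Big)\le\rho'\eta+o(1).
$$

Replacing $(b_j,c_j)$ by $(\bar b_j,\bar c_j)$ in (5) costs at most $C\eta$ in expected supremum, by Cauchy–Schwarz and the bound on $\|\mathbf X\|$. Hence $\mathbb EH(v)$ is within $C\eta+o(1)$ of $\frac\lambda2\|v\|^2+\mathbb E\,\mathrm P$, where

$$
\mathrm P=\min_{w\perp\mathcal E,\ \|w\|\le\rho'}\ \frac1n\sum_j(\bar b_j-\bar c_j\langle z_j',w\rangle)_++\frac\lambda2\|w\|^2 .
$$

*A Continuous Functional.* For any square-integrable triple $(b,c,\zeta)$ and any $\kappa>0$, let

$$
\Psi(b,c,\zeta;\kappa)=\inf_{0\le r\le\rho',\ \|U\|_2\le1}\ \mathbb E\big(b-rc(\zeta+\kappa U)\big)_++\frac\lambda2r^2 .
$$

By Jensen's inequality, $U$ can be taken to be a function of the triple. So $\Psi$ depends only on its law. Using the same $(r,U)$ for two coupled triples gives

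$$
|\Psi(b,c,\zeta;\kappa)-\Psi(b',c',\zeta';\kappa')|\le\mathbb E|b-b'|+\rho'\,\mathbb E|c\zeta-c'\zeta'|+\rho'\|\kappa c-\kappa'c'\|_2. \tag{6}
$$

Also, $\Lambda(v)=\frac\lambda2\|v\|^2+\Psi(b,c,Z;\alpha^{-1/2})$.

*Computing the Decoupled Value.* Condition on the labels. The design in $\mathrm P$ is then a standard Gaussian matrix with $d-\dim\mathcal E$ columns. Write $(u)_+=\max_{0\le y\le1}yu$, and apply Lemma A.2 with $u_j=-y_j\bar c_j/n$. Terms with $\bar c_j=0$ are constants. The auxiliary value is

$$
\mathrm A=\min_{\|w\|\le\rho'}\max_{y\in[0,1]^n}\ \frac1n\sum_jy_j(\bar b_j-\bar c_j\|w\|\zeta_j)+\frac{\|(y_j\bar c_j)_j\|}{n}\langle\xi,w\rangle+\frac\lambda2\|w\|^2 .
$$

For $\|w\|=r$, the best direction has $\langle\xi,w\rangle=-r\|\xi\|$. Write the resulting negative norm as a minimum of linear functions over a ball, and exchange this minimum with the maximum over $y$. This shows that $\mathrm A$ equals $\Psi$ at the empirical law of $(\bar b_j,\bar c_j,\zeta_j)$, with $\kappa=\|\xi\|/\sqrt n$.

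Now $\kappa\to\alpha^{-1/2}$ in probability. The labels lie in a fixed finite set, and their frequencies concentrate by Chebyshev's inequality. The $\zeta_j$ are independent Gaussians. Hence the quadratic Wasserstein distance between the empirical law and the law of $(\bar b,\bar c,Z)$ vanishes in probability, uniformly over label laws.

By (6), Lemma A.2 and $0\le\mathrm P\le L$,

$$
\mathbb E\,\mathrm P=\Psi(\bar b,\bar c,Z;\alpha^{-1/2})+o(1).
$$

A last use of (6) removes the rounding at cost $C\eta$. ∎

*Proof of Theorem 3.3.* Write $m=m_n(\theta)$. Both $m$ and $v^\star$ have norm at most $\rho$. Lemma A.4 at $v^\star$ gives

$$
\mathbb E\min F\le\Lambda(v^\star)+C\eta+o(1).
$$

Now apply Lemma A.4 at $m$, and let $\Pi$ be the projection onto its subspace. By Lemma A.3,

$$
\mathbb E\|\Pi(\widehat w-m)\|^2\le C(p_0+1)n^{-1/2}\to0 .
$$

The point $\widehat w-\Pi(\widehat w-m)$ is feasible in the definition of $H(m)$. On the ball of radius $3\rho$, the Lipschitz constant of $F$ is at most $\|(c_j)_j\|\,\|\mathbf X\|/n+3\lambda\rho$, which has bounded second moment. Therefore $\mathbb EH(m)\le\mathbb E\min F+o(1)$.

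Combining these bounds with strong convexity gives

$$
\frac\lambda2\|m-v^\star\|^2\le\Lambda(m)-\Lambda(v^\star)\le C\eta+o(1).
$$

Let $d\to\infty$ and then $\eta\to0$. ∎

### A.3 Proof of Theorem 3.4

*The Optimality Conditions.* At $v=0$, multiply $Z$ and $U$ by $\operatorname{sgn}(c)$. The new $Z$ is still standard normal and independent of the episode. The problem becomes

$$
\Lambda(0)=\min_{\|U\|_2\le r/\sqrt\alpha}\ \mathbb E\big[|c|\,(1/|\sigma|-rZ-U)_+\big]+\frac\lambda2r^2 .
$$

Along $U=r|c|/(\sqrt\alpha\|c\|_2)$, the objective has derivative $-\|c\|_2/\sqrt\alpha<0$ at $r=0$. So the optimal $r$ is positive.

Slater's condition holds. Optimality is thus equivalent to the existence of a constraint multiplier $\nu\ge0$ and a hinge subgradient $y\in[0,1]$ that satisfy complementary slackness and

$$
|c|y\in\nu\,\partial\|U\|_2,\qquad\lambda r=\mathbb E[|c|yZ]+\nu/\sqrt\alpha .
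$$

If $\nu=0$, then $y=0$ and $r=0$, which is impossible. So the constraint is tight. With $\chi=r/(\nu\sqrt\alpha)$, we get $U=\chi|c|y$.

Since $y=1$ where the hinge argument is positive and $y=0$ where it is negative,

$$
U=\min\{\chi|c|,Q\}.
$$

Tightness of the constraint is the first equation of (3). Gaussian integration by parts gives $\mathbb E[UZ]=-r\,\mathbb P(0<Q<\chi|c|)$, which turns the condition on $r$ into the second equation.

Conversely, every solution of (3) yields an optimal pair. Strict convexity in $r$ makes $r$ unique. The second equation then determines $\chi$, because its left side is nondecreasing in $\chi$ and its right side is strictly decreasing.

By the rule for partial minimization, the subgradients of $\Lambda$ at zero are the vectors $-\mathbb E[ycx]$, with $y$ a multiplier as above. We have shown that $y=\min\{1,Q/(\chi|c|)\}$ is unique. Since $A\,\mathbb E_Zy=\psi(A,\sigma)$, we obtain $\nabla\Lambda(0)=-G_\psi$. The two consequences follow from strong convexity.

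*Part (a).* For $L>0$, take $U=\min\{1/|\sigma|,L\}+r(-Z)_+$. Then $\|U\|_2\le L+r/\sqrt2$, which is feasible for large $r$ because $\alpha<2$. Its hinge loss is at most $\mathbb P(1/|\sigma|>L)$. Hence $\Lambda(0)\to0$ as $\lambda\downarrow0$.

At the optimum, we have the two lower bounds

$$
\Lambda(0)\ge\mathbb E|A|-\frac{r\|c\|_2}{\sqrt\alpha},\qquad
\Lambda(0)\ge r\,\mathbb E\big[|c|\,(-Z-\chi|c|/r)_+\big].
$$

The first keeps $r$ away from zero. The second then forces $\chi/r\to\infty$. Therefore

$$
\frac{\mathbb E_Z\min\{\chi|a\sigma|,Q\}}{\mathbb E_ZQ}\to1
$$

for all nonzero $a$ and $\sigma$, which proves (a). Taking $L=1$ shows that the convergence is uniform over $|a|\ge\frac18$ and over all laws with $\sigma=1$ and $\frac18\le|A|\le1$.

*Part (b).* Differentiating $\psi$ and using (3),

$$
\mathbb E[\partial_a\psi]=\mathbb P(Q>\chi|c|)=\mathbb P(Q>0)-\frac1\alpha+\lambda\chi>\frac12-\frac1\alpha .
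$$

*Part (c).* Condition on the sample and put $u=1/(r|\sigma|)$ and $s=\chi|c|/r$. The first equation of (3) gives $s\ge s_0:=|c|/(\sqrt\alpha\|c\|_2)$. Let

$$
q=\mathbb P_Z(Z>u-s),\qquad p=\mathbb P_Z(u-s<Z<u).
$$

Then $1-\mathbb E_Zy\le q$, and $\mathbb Ep\le1/\alpha$ by (3). The Gaussian tail is log-concave and $u>0$, so

$$
\frac pq\ge1-\frac1{2\Phi(s)}\ge\Phi(s)-\frac12\ge\frac13\min\{s_0,1\}.
$$

Splitting according to whether $s_0\le1$,

$$
\mathbb E[|c|q]\le3\sqrt\alpha\|c\|_2\,\mathbb Ep+\mathbb E[|c|s_0]\le4\|c\|_2/\sqrt\alpha .
$$

For a unit vector $e$,

$$
|\langle G-G_\psi,e\rangle|\le\mathbb E\big[|c|q\,(B+|\langle z,e\rangle|)\big].
$$

Truncate $|\langle z,e\rangle|$ at $2\sqrt{\log\alpha}$. The excess contributes at most $C/\alpha$ by Cauchy–Schwarz. Since $\|c\|_2\le B$, part (c) follows.

*Part (d).* Let $\ell=\mathbb E|c|\le B$. Suppose the hypothesis holds but $\langle G,v^\star\rangle\le0$. Since $\|G\|\le B(B+1)$, a large enough $C$ ensures

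$$
B/\sqrt\alpha\le\ell/8,\qquad1/\sqrt\alpha\le\|G\|/4 .
$$

Let $(r,U)$ be optimal in (2) at $v^\star$, and put $X=c(\langle x,v^\star\rangle+rZ)$. Then $\mathbb EX\le0$, so $\mathbb E(-X)_+\ge\frac12\mathbb E|X|\ge\frac38\ell r$. It follows that

$$
1\ge\Lambda(v^\star)\ge\tfrac38\ell r-Br/\sqrt\alpha\ge\ell r/4 .
$$

Dropping the positive part in (2) and using $r\le4/\ell$,

$$
\Lambda(v^\star)\ge\mathbb E|A|-\frac{Br}{\sqrt\alpha}+\frac\lambda2r^2\ge\mathbb E|A|-\min\Big\{\frac{4B}{\ell\sqrt\alpha},\frac{B^2}{2\lambda\alpha}\Big\}. \tag{7}
$$

Let $e=G/\|G\|$. The variable $\langle g,e\rangle$ is sub-exponential, so some $C_1=C_1(B)$ satisfies

$$
\mathbb E\big[|\langle g,e\rangle|\,\mathbb 1\{|\langle g,e\rangle|>C_1\log\alpha\}\big]\le\alpha^{-1/2}.
$$

Test (2) with $r=U=0$ and $v=se$, where $s=\min\{1/(C_1\log\alpha),\|G\|/\lambda\}$. This gives

$$
\Lambda(v^\star)\le\mathbb E|A|-s\|G\|+\frac s{\sqrt\alpha}+\frac\lambda2s^2\le\mathbb E|A|-\frac{s\|G\|}4 .
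$$

Together with (7), this implies $\|G\|\le16BC_1\log\alpha/(\ell\sqrt\alpha)$ or $\|G\|\le B\sqrt{2/\alpha}$. Both contradict the hypothesis when $C$ is large. ∎

### A.4 Proof of Theorem 4.1

On this task, $\sigma=1$, $\frac18\le|A|\le1$ and $\operatorname{sgn}A=S$. We write $\psi(a)$ for $\psi(a,1)$.

*The Sign of the Drift.* Let $e_1$ be the first coordinate vector. By symmetry about it,

$$
m_n(\theta)=\mu_d(\theta^{(1)})e_1,\qquad v^\star=\mu(\theta^{(1)})e_1,
$$

where $\mu$ does not depend on $d$. Each $\mu_d$ is continuous by Theorem 3.1, and $\mu_d\to\mu$ uniformly by Theorem 3.3. Hence $\mu$ is continuous. Moreover,

$$
G_\psi=\varphi(\theta^{(1)})\,D\,e_1,\qquad D=\mathbb E[\psi(A)\mid\text{good}]-\mathbb E[\psi(A)\mid\text{not good}].
$$

By Theorem 3.4, $\mu$ has the sign of $D$.

In case (a), the uniform version of Theorem 3.4(a) gives $D=\psi(1)(-2\beta^2+o(1))$ as $\lambda\downarrow0$. So $D<0$ for all $\theta$ once $\lambda$ is small.

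For the other cases, let $X=SM$ with a fair sign $S$. We have $|\psi|\le1$ on $[-1,1]$ and $0\le\psi'\le1$. For $u\in[0,\beta]$, the laws of $A$ and $X+u-J(\theta)$ differ by at most $4\beta+\beta^2\le5\beta$ in total variation. Therefore

$$
D\ge\int_0^\beta\mathbb E\,\psi'(X+u-J(\theta))\,du-2\beta^2\ge\beta\big(\mathbb E\,\psi'(A)-7\beta\big).
$$

In case (b), Theorem 3.4(b) gives $\mathbb E\psi'(A)>\delta/6>7\beta$. In case (c), equation (3) gives $\chi\le1/(\alpha\lambda)\le1$, so

$$
\mathbb E\psi'(A)=\mathbb P(1-rZ>\chi|A|)\ge\tfrac12>7\beta .
$$

In both cases, $D>0$ for all $\theta$.

*Linearizing Uniformly in the Dimension.* Constants now depend only on $\omega,\lambda,\alpha$. Condition on $\mathcal F_{k-\omega+1}$ and put $\theta^\circ=\theta_{k-\omega+1}$. The action noises $z_j$ in the buffer are independent standard Gaussians. Let $\mathbf Z$ be the matrix with these rows.

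Let $A_j^\circ$ be the advantage that the same random inputs would produce at $\theta^\circ$. Then

$$
|A_j-A_j^\circ|\le C\epsilon+2\cdot\mathbb 1\{|\theta^{\circ(1)}+z_j^{(1)}|\le C\epsilon\},
$$

so $\mathbb E(A_j-A_j^\circ)^2\le C\epsilon$. Build $F$ and $\widehat w$ from the independent pairs $(A_j^\circ,z_j)$. By Cauchy–Schwarz, replacing $A_j^\circ$ by $A_j$ changes $F$ by at most $C\sqrt\epsilon$ in expected supremum over $\|w\|\le\rho$.

Put $u_j=\langle z_j,w\rangle$. All parameters involved are within $C\epsilon$ of each other, so the Gaussian density gives

$$
\log W_j=\epsilon u_j-L_j+O(\epsilon^2),\qquad L_j=\log\frac1\omega\sum_{i<\omega}e^{\langle z_j,\theta_{k-i}-\bar\theta_k\rangle}.
$$

Jensen's inequality and Hoeffding's lemma give $0\le L_j\le\frac12\max_i\langle z_j,\theta_{k-i}-\bar\theta_k\rangle^2$. Thus $\frac1n\sum_jL_j\le C\epsilon^2\|\mathbf Z\|^2/n$, however the iterates depend on the data. Furthermore,

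$$
-\frac{L_j}\epsilon-C\epsilon\ \le\ \frac{W_j-1}\epsilon-u_j\ \le\ C\epsilon(1+u_j^2)\,e^{\epsilon(u_j)_+}. \tag{8}
$$

We first bound $F_k^\epsilon$ from below. If $A_j<0$, use the left inequality in (8). If $A_j>0$ and $u_j\le1$, use the right one. In the remaining case, $h(A_j,u_j)=0$. Since $\sum_ju_j^2\le\rho^2\|\mathbf Z\|^2$,

$$
\mathbb E\sup_{\|w\|\le\rho}\big(F(w)-F_k^\epsilon(w)\big)\le C\sqrt\epsilon .
$$

An upper bound is needed only at $w=\widehat w$. Let $\widehat w^{-j}$ minimize $F$ without its $j$-th term. It has norm at most $\rho$ and is independent of $z_j$. We claim that $u_j>1$ implies $u_j\le\langle z_j,\widehat w^{-j}\rangle$.

- If $A_j^\circ>0$, the $j$-th term vanishes near $\widehat w$. Hence $\widehat w=\widehat w^{-j}$.
- If $A_j^\circ<0$, that term is strictly increasing at $u_j$, and its value at $\widehat w$ cannot exceed its value at $\widehat w^{-j}$.

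So $u_j$ has a Gaussian upper tail, and (8) gives $\mathbb E[F_k^\epsilon(\widehat w)-F(\widehat w)]\le C\sqrt\epsilon$.

Since $w_k$ minimizes $F_k^\epsilon$, the two bounds and strong convexity yield $\mathbb E\|w_k-\widehat w\|^2\le C\sqrt\epsilon$. Consequently,

$$
\big|\mathbb E[w_k^{(1)}\mid\mathcal F_{k-\omega+1}]-\mu(\theta^{\circ(1)})\big|\le C\epsilon^{1/4}+\sup|\mu_d-\mu| .
$$

*Concluding.* The right side vanishes as $\epsilon\to0$ and $d\to\infty$ at any relative speed. The constants in (4) do not depend on $d$. As in Appendix A.1, the path of the first coordinate therefore approaches the solutions of

$$
\dot\vartheta=\frac{2}{\omega+1}\,\mu(\vartheta),\qquad\vartheta(0)=0 .
$$

In each of the three cases, $\mu$ is bounded, continuous and never zero. The solution is then unique and strictly monotone. It tends to $-\infty$ in case (a) and to $+\infty$ in cases (b) and (c). Setting $j(t)=J^\star\Phi(\vartheta(t))$ proves (a)–(c).

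Uniqueness used the fact that $\mu$ has no zeros. The deterministic limit $j(t)$ in the statement is therefore asserted only under the hypotheses of (a), (b) or (c). For other values of $(\alpha,\lambda)$, the argument gives convergence to the set of solutions of this equation. ∎
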